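# Generalizing complier effects without exchangeability: Sharp bounds and efficient inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Huang (2025) identify the target complier average causal effect (T-CACE) under monotonicity, exclusion, and exchangeability of both treatment effects and compliance between a study and a target population. We determine exactly what can be learned when these four conditions fail by bounded amounts, possibly all at once. First, we derive the sharp identified set for arbitrary covariates and integrable outcomes. Each endpoint solves an explicit scalar equation, and the set reduces to their formula when there are no violations. Second, we construct confidence limits that remain valid under weak instruments and misspecified trimming thresholds. Under regularity conditions, the same procedure estimates the sharp endpoints with semiparametric efficiency. Finally, we show that, with a valid instrument, the uncertainty due to unmeasured selection stays bounded as compliance tends to zero. Existing bounds, which reweight the two arms separately, can be wider by a factor of order one over the compliance rate.

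## 1 Introduction

Experiments with noncompliance identify the effect of a treatment among the compliers who took part (Imbens and Angrist, 1994). Decisions are usually made for another population, in which only covariates are recorded. Chen and Huang (2025) show that the effect among the compliers of that population, the T-CACE, equals a covariate-reweighted Wald ratio. Their theorem requires a valid instrument. It also requires the recorded covariates to explain the differences in treatment effects and in compliance between the populations. For unmeasured selection they propose a sensitivity model, describe its exact optimization as intractable, and report a conservative relaxation.

Here we replace the identifying formula with the exact identified set in a model that contains both their identifying assumptions and their sensitivity model. The model also permits bounded shares of defiers and of units that violate exclusion. The difficulty is that selection changes both how many compliers there are and which outcomes they have, and compliers cannot be recognized in the data. We show that, at each covariate value, the worst case is governed by two numbers: the share of compliers, and the share of units that are compliers overrepresented in the target. The sharp bound then follows from a concave maximization in these two numbers.

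The dual of this problem is an ordinary weighting problem for a transformed outcome. We use it to obtain confidence limits that need no lower bound on the first stage, together with an efficient estimator of each endpoint. We also show how to use a known target compliance rate, and we quantify the gain over existing bounds.

Section 2 sets up notation and reviews related work. Section 3 contains the identification theorem, and Section 4 treats estimation. Section 5 covers two practical questions, Section 6 gives an exact numerical comparison, and Section 7 concludes. All proofs are in the Supplementary Materials.

### 1.1 Motivating Example: Voters who never entered a canvassing experiment

Chen and Huang (2025) generalize the deep canvassing experiment of Kalla and Broockman (2020) to 209,730 voters who ignored the recruitment letter. Only age, gender, location and turnout history are known for these voters. An unrecorded trait such as openness to conversation could affect participation, compliance and persuasion together. Moreover, a voter whose conversation was cut short counts as untreated, yet may have been influenced by it. An analysis should therefore allow exchangeability and exclusion to fail simultaneously. We use this example to interpret assumptions and do not reanalyze its data.

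## 2 Background

Let $S=1$ indicate the study and $S=0$ the target population. Each unit has a covariate vector $X$. It also has a treatment received $D(z)\in\{0,1\}$ and an outcome $Y(z)\in\mathbb R$ under each *assignment* $z\in\{0,1\}$. Study units receive an assignment $Z$, with $D=D(Z)$ and $Y=Y(Z)$. We observe $n$ i.i.d. copies of $O=(S,X,SZ,SD,SY)$.

Write $C=\mathbf 1\{D(1)>D(0)\}$, $\Delta=Y(1)-Y(0)$ and $s_0=\mathbb P(S=0)>0$. Let $\mathbb E_0$ average over the law of $X$ given $S=0$. The estimand is
$$\tau_{\text{T-CACE}}=\mathbb E[\Delta\mid C=1,S=0].$$

**Assumption 1 (Ignorability and Overlap).** $Z$ is independent of $(D(0),D(1),Y(0),Y(1))$ given $X$ and $S=1$. Almost surely, $\mathbb P(S=1\mid X)>0$ and $0<\mathbb P(Z=1\mid X,S=1)<1$. For both $z$, $\mathbb E_0\,\mathbb E[\,|Y|\mid Z=z,X,S=1]<\infty$.

Let $\beta(x)$ and $\pi(x)$ be the study's differences in the means of $Y$ and of $D$ between $Z=1$ and $Z=0$, given $X=x$. The identification theorem of Chen and Huang (2025) states that
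$$\tau_{\text{T-CACE}}=\tau_W:=\mathbb E_0\beta(X)\,/\,\mathbb E_0\pi(X).\tag{1}$$
It assumes relevance, monotonicity and exclusion, and mean exchangeability of $\Delta$ and $D(1)-D(0)$ given $X$. Rudolph and van der Laan (2017) study the same estimand with treatment data in the target, and Clark et al. (2024) identify it under principal ignorability.

Two lines of work relax some of these conditions. The first bounds unmeasured selection with a marginal sensitivity model (Tan, 2006; Nie, Imbens and Wager, 2021). Its closest result to ours is that of Asiaee et al. (2026), who give sharp bounds and a consistent estimator for the target *average* effect. They do not treat noncompliance.

The second line relaxes instrument validity within one population. Noack (2021) allows defiers, and Kédagni, Wu and Cui (2024) drop either monotonicity or exclusion. Duarte (2026) gives sharp sensitivity curves for violations of each, and Kwon and Roth (2024) bound the share of always-takers whose outcome responds to assignment. Without unmeasured selection, our problem is a covariate-reweighted version of this one, and we claim no novelty for that special case. To our knowledge, the sharp set under unmeasured selection was unknown even for a valid instrument.

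We borrow several tools. Trimming arguments go back to Horowitz and Manski (1995) and Lee (2009). Two-valued worst-case weights, and bounds that survive misspecified thresholds, are due to Dorn and Guo (2023) and Dorn, Guo and Kallus (2025), with the underlying duality from Rockafellar and Uryasev (2000). Writing an optimal ratio as a root is due to Dinkelbach (1967), and Ji, Lei and Spector (2023) invert dual bounds to cover such ratios. Semenova, Khandamiryan and Korobka (2026) develop the root representation for principal strata of unidentified size, including the role of its slope in the influence function. They obtain efficient influence functions for the sample selection model and, with finite outcomes, for general response types. Our contribution is to solve the two-population problem explicitly and to establish its efficiency theory for continuous outcomes.

## 3 Identifying the T-CACE without Exchangeability

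We first limit the strength of selection on unmeasured variables. Fix $\Gamma\ge1$.

**Assumption 2 (Bounded Unmeasured Selection).** There is a variable $U$ whose law given $(X,S=0)$ has a density $r(X,U)\in[\Gamma^{-1},\Gamma]$ with respect to its law given $(X,S=1)$. For $V=C$ and $V=C\Delta$,
$$\mathbb E[V\mid S=0]=\mathbb E\{\mathbb E[V\mid X,U,S=1]\mid S=0\}.$$

In the canvassing example, each level of openness may be up to $\Gamma$ times more or less common among nonparticipants than among participants with the same covariates.

Next, fix measurable functions $\delta,\eta_0,\eta_1$ of $x$ with values in $[0,1]$.

**Assumption 3 (Bounded Violations of Instrument Validity).** Almost surely:

- (a) $\mathbb P(D(1)<D(0)\mid X,S=1)\le\delta(X)$.
- (b) $\mathbb P(D(0)=D(1)=d,\ Y(0)\ne Y(1)\mid X,S=1)\le\eta_d(X)$ for $d=0,1$.

For instance, $\eta_0$ caps the share of voters who would not complete a conversation but would be moved by the visit. The value zero imposes the corresponding condition, and the value one removes it.

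To state the bounds, define the signed outcome $W=(2D-1)Y$ and the observable measures
$$\begin{aligned}H_d(B)&=\mathbb P(W\in B,D=d\mid Z=d,X=x,S=1),\\ M_d(B)&=\mathbb P(W\in B,D=d\mid Z=1-d,X=x,S=1).\end{aligned}$$
We usually suppress $x$. Let $L_d=(H_d-M_d)^+$ be the positive part, and let $|\cdot|$ denote total mass. Then $\pi=|H_d|-|M_d|$ for both $d$. Set
$$a=\Gamma^{-1},\qquad b=\Gamma,\qquad\theta=(1+\Gamma)^{-1},$$
so that $a+(b-a)\theta=1$. Define
$$p_-=\max\{0,\ \pi,\ |L_0|-\eta_0,\ |L_1|-\eta_1\},\qquad p_+=\min\{|H_0|,\ |H_1|,\ \pi+\delta\},$$
$$\mathcal P(x)=\{(p,m):p_-\le p\le p_+,\ \ (\theta-1+p)_+\le m\le\min(\theta,p)\}.$$

Here $p$ is the study's complier share. In the worst case, a share $\theta$ of all units has weight $r=b$ and the rest have weight $a$. The number $m$ is the share of units that are compliers and have weight $b$. The target's complier share is thus $v(p,m)=ap+(b-a)m$. Finally, let
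$$K(p,m)=\sum_{d=0}^1\int_{\mathbb R}\Big[\min\big\{m,\ H_d(y,\infty),\ p+\eta_d-L_d(-\infty,y]\big\}-m\mathbf 1\{y<0\}\Big]dy,$$
$$g(t,x)=\max_{(p,m)\in\mathcal P(x)}\big\{aK(p,p)+(b-a)K(p,m)-t\,v(p,m)\big\},\qquad G(t)=\mathbb E_0\,g(t,X).\tag{2}$$
The objective in (2) is concave, because the integrand of $K$ is a minimum of affine functions of $(p,m)$.

Call a law of all the variables *admissible* if it satisfies Assumptions 1–3 and induces the observed law of $O$. The identified set consists of the values of $\tau_{\text{T-CACE}}$ over admissible laws.

**Theorem 3.1 (Sharp Identification of the T-CACE).** *Let the observed law satisfy the overlap and moment conditions of Assumption 1.*

1. *An admissible law exists if and only if $p_-(X)\le p_+(X)$ almost surely given $S=1$.*
2. *Suppose this holds and $\mathbb E_0p_-(X)>0$. Then $G$ is convex and strictly decreasing, with a unique root $\tau_+$. Let $\tau_-$ be minus the root obtained after replacing $Y$ by $-Y$. The identified set is exactly $[\tau_-,\tau_+]$.*
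3. *Every point of this interval is attained by an admissible law in which $U$ is binary, $Z$ is independent of $U$ and the potential variables given $(X,S=1)$, and $S$ is independent of the potential variables given $(X,U)$.*

The proof is in §A.

If $\delta=\eta_0=\eta_1=0$, part 1 reduces to the instrument inequalities $H_d\ge M_d$ (Kitagawa, 2015). In this case $p=\pi$ and $K(\pi,\pi)=\beta$. Setting also $\Gamma=1$ gives $G(t)=\mathbb E_0\beta-t\,\mathbb E_0\pi$, which recovers (1).

With a valid instrument and $\Gamma>1$, the laws in part 3 satisfy monotonicity and exclusion in both populations. By Bayes' rule, $r$ is then the ratio of oracle to estimable weights that Chen and Huang (2025) bound. Theorem 3.1 therefore gives the exact solution of their sensitivity model. Under perfect compliance, $(p,m)=(1,\theta)$, and we recover the bounds of Asiaee et al. (2026).

## 4 Estimating the Sharp Bounds

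In this section outcomes are bounded and rescaled so that $|Y|\le1$. We treat $\tau_+$. All statements apply to $\tau_-$ after replacing $Y$ by $-Y$.

### 4.1 Augmented Weighted Estimator

Let $\Xi$ be the set of thresholds $\xi=(q_d,\ell_d,u_d)_{d=0,1}\in[-1,1]^6$ with $\ell_d\le u_d$. If $\delta\equiv\eta_d\equiv0$, we fix $(\ell_d,u_d)=(-1,1)$, so a valid instrument leaves only $q_0$ and $q_1$ free. Put $\varphi(y)=\max(ay,by)$ and
$$\lambda=q_0+q_1-t,\qquad f_d(y)=\varphi(y-q_d),\qquad k_d=f_d(\ell_d),\qquad c_d=f_d(u_d).$$
Define a transformed outcome and a known offset by
$$R(t,\xi)=\begin{cases}f_D(W\vee\ell_D),&D=Z,\\ \varphi(-\lambda)-f_D\big((W\vee\ell_D)\wedge u_D\big),&D\ne Z,\end{cases}$$
$$A(t,\xi;x)=\lambda+\delta\{c_0+c_1-\varphi(-\lambda)\}_++\sum_d\eta_d(c_d-k_d).$$
Let $\mu_z(t,\xi;x)=\mathbb E[R(t,\xi)\mid Z=z,X=x,S=1]$ and $F=A+\mu_0+\mu_1$.

**Lemma 4.1 (All Thresholds Give Valid Bounds).** *If $p_-(x)\le p_+(x)$, then $F(t,\xi;x)\ge g(t,x)$ for every $t$ and every $\xi\in\Xi$.*

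The proof is in §B.1. To estimate the target average of $F$, we use the generalization weights
$$w_z(X)=\frac{\mathbb P(S=0\mid X)}{\mathbb P(S=1\mid X)\,\mathbb P(Z=z\mid X,S=1)}.$$
Split the sample into a fixed number of equal folds (Chernozhukov et al., 2018). For each fold, use the other folds to fit weights $\hat w_z$, thresholds $\hat\xi_t(x)\in\Xi$, and estimates $\hat\mu_{z,t}(x)$ of $\mu_z(t,\hat\xi_t(x);x)$. On the held-out fold, evaluate
$$\hat\psi_t(O)=(1-S)\{A(t,\hat\xi_t;X)+\hat\mu_{0,t}+\hat\mu_{1,t}\}+S\,\hat w_Z\{R(t,\hat\xi_t)-\hat\mu_{Z,t}\},\tag{3}$$
with all fitted functions evaluated at $X$.

Let $\hat\Psi(t)$ and $\hat\sigma(t)$ be the mean and standard deviation of these $n$ values. On the grid $\mathcal T_n=\{j/n:j\in\mathbb Z,\ |j|\le2n\}$, define
$$\hat\tau_+(\gamma)=\frac1n+\max\big\{t\in\mathcal T_n:\hat\Psi(t)+\gamma\hat\sigma(t)/\sqrt n\ge0\big\},$$
with $\max\emptyset=-2$. The point estimator is $\hat\tau_+(0)$. Taking $\gamma>0$ gives an upper confidence limit by test inversion, in the manner of Anderson and Rubin (1949).

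Below, $\|\cdot\|$ is the $L^2(\mathbb P)$ norm with the training data held fixed. Conditions on fitted functions apply to every fold.

### 4.2 Validity under Weak Instruments

**Theorem 4.2 (Validity of the Confidence Limit).** *Let the law vary with $n$, subject to Assumptions 1–3 and $\mathbb E_0p_->0$. Let $t_n$ be the largest grid point not exceeding $\tau_+$. Suppose that the fitted functions are uniformly bounded and that:*

1. *$\|\hat\psi_{t_n}-\bar\psi_n\|=o_p(1)$ for some nonrandom, uniformly bounded functions $\bar\psi_n$ with variances bounded away from zero;*
2. *$\|\hat w_z-w_z\|\,\|\hat\mu_{z,t_n}-\mu_z(t_n,\hat\xi_{t_n};\cdot)\|=o_p(n^{-1/2})$ for $z=0,1$.*

*Then $\liminf_n\mathbb P\{\tau_+\le\hat\tau_+(\gamma)\}\ge\Phi(\gamma)$, where $\Phi$ is the standard normal distribution function.*

The proof is in §B.2. The first stage may vanish at any rate, the outcome may be discrete, and the thresholds may converge to wrong values. With known weights, the regressions may be wrong as well. Combining the upper and lower limits covers the whole identified set with asymptotic probability at least $2\Phi(\gamma)-1$.

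### 4.3 Efficiency

To show that the procedure loses nothing, we need more regularity.

**Assumption 4 (Regularity).** $\Gamma>1$, and the following hold for some $\epsilon>0$ and all $x$ and $d$.

- (a) $\mathbb P(S=1\mid X=x)$ and $\mathbb P(Z=1\mid X=x,S=1)$ lie in $[\epsilon,1-\epsilon]$.
- (b) $H_d$ and $M_d$ have Lebesgue densities on $[-1,1]$ bounded by $1/\epsilon$, and $H_d-M_d$ has density at least $\epsilon$. Unless $\delta\equiv\eta_d\equiv0$, $M_d$ has density at least $\epsilon$ and $|M_d|\ge\delta+\epsilon$.
- (c) Define $y_d(x)\in[-1,1]$ by $L_d[-1,y_d]=\min(\eta_d,\pi)$. Then $\bar y:=\sup_x\{y_0(x)+y_1(x)\}<\tau_+$.

Part (b) permits one-sided noncompliance. It also gives $y_d\le-1+\eta_d/\epsilon$ and $\tau_+\ge\tau_W>-2$. Part (c) is therefore automatic under exclusion, and whenever $\eta_0$ and $\eta_1$ are small enough. The active constraints in (2) can change with $x$, but we impose no margin condition on the probability of being near such a change.

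We now obtain the thresholds and regressions from estimates $\hat P_z(\cdot\mid x)$ of the law $P_z(\cdot\mid x)$ of $(D,W)$ given $(Z=z,X=x,S=1)$. These estimates are probability laws on $\{0,1\}\times[-1,1]$. Compute $\mu_z$ and $F$ under $\hat P_z$, let $\hat\xi_t(x)$ be a measurable minimizer of the fitted $F$ over $\Xi$, and let $\hat\mu_{z,t}(x)$ be the fitted mean at that minimizer. The error of the fit is
$$\rho(x)=\max_{z,d}\sup_y\big|(\hat P_z-P_z)(D=d,W\le y\mid x)\big|.$$

**Theorem 4.3 (Efficient Estimation of the Sharp Bound).** *Fix a law satisfying Assumptions 1–4. At $t=\tau_+$, problem (2) has a unique maximizer $(p^*,m^*)(x)$, and $F$ has a unique minimizer $\xi^*(x)$. Let $\psi_{\tau_+}$ be (3) evaluated at $\xi^*$ and the true weights and regressions. Put*
$$v^*=\mathbb E_0\,v(p^*,m^*),\qquad\psi^*=\frac{\psi_{\tau_+}}{s_0v^*},\qquad\sigma_*^2=\mathbb E[\psi^*(O)^2].$$
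*Then $\psi^*$ is the efficient influence function of $\tau_+$ in the nonparametric model. If the $\hat w_z$ are uniformly bounded, $\|\hat w_z-w_z\|=O_p(n^{-1/4})$ and $\|\rho\|=o_p(n^{-1/4})$, then for every fixed $\gamma$,*
$$\hat\tau_+(\gamma)=\tau_++\frac1n\sum_{i=1}^n\psi^*(O_i)+\frac{\gamma\sigma_*}{\sqrt n}+o_p(n^{-1/2}).$$

The proof is in §B.3–B.4. In particular, $\sqrt n\{\hat\tau_+(0)-\tau_+\}$ converges in distribution to $N(0,\sigma_*^2)$. At these laws, the robust limit of Theorem 4.2 agrees to first order with the efficient Wald limit.

## 5 Practical Considerations

### 5.1 Using a Known Compliance Rate in the Target

Administrative records may reveal the target's complier share. With monotonicity in both populations and first-stage exchangeability, this share equals $\mathbb E_0\pi$. The function $G$ also gives the sharp bound under such information.

**Corollary 5.1 (Known Target Compliance).** *In the setting of Theorem 3.1(2), suppose that*
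$$\mathbb E_0\max\{ap_-,\,1-b(1-p_-)\}<\bar v<\mathbb E_0\min\{bp_+,\,1-a(1-p_+)\}.$$
*The supremum of $\tau_{\text{T-CACE}}$ over admissible laws with $\mathbb P(C=1\mid S=0)=\bar v$ is $\min_{t\in\mathbb R}\{t+G(t)/\bar v\}$.*

The proof is in §C.1.

### 5.2 Sensitivity When Compliance Is Low

A small first stage might be expected to magnify selection bias. With a valid instrument it does not, because reweighting a noncomplier changes both arms equally.

Let $\mathbb P^c$ draw $X$ from the target law tilted by $\pi(X)$, and then draw a study complier with that covariate value. Let $\sigma_z$ be the standard deviation of $Y(z)$ under $\mathbb P^c$, and $Q_z(\cdot\mid x)$ its conditional quantile function. Both are identified when the instrument is valid.

**Corollary 5.2 (No Amplification by Weak Instruments).** *In the setting of Theorem 3.1(2), let $\delta=\eta_0=\eta_1=0$.*

1. *If $\sigma_0,\sigma_1<\infty$, then $|\tau_\pm-\tau_W|\le\tfrac12(\Gamma-\Gamma^{-1})(\sigma_0+\sigma_1)$.*
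2. *If $\pi(X)\le(1+\Gamma)^{-1}$ almost surely, then $\tau_+$ is the solution $t$ of*
$$\mathbb E_0\Big[\pi(X)\int_0^1\varphi\big(Q_1(u\mid X)-Q_0(1-u\mid X)-t\big)\,du\Big]=0.$$

The proof is in §C.2. Part 2 makes $\tau_+$ an expectile, at level $\Gamma^2/(1+\Gamma^2)$, of complier effects under reversed ranks. The equation is unchanged when $\pi$ is scaled down by a constant. Expectile equations also arise in Rosenbaum's sensitivity model (Yadlowsky et al., 2022).

## 6 Numerical Comparison

**Set-Up.** Take a study with no covariates, one-sided noncompliance and complier share $0<\pi\le2/(1+\Gamma)$, where $\Gamma>1$. Let $Y=\pm1$ with equal probabilities, independently of $(Z,D)$. Let $\delta=\eta_1=0$ and $\eta_0\le\min(\pi,1-\pi)/2$. Then $p=\pi$ and
$$K(\pi,m)=\min(m,\pi-m)+\min(m,\pi+2\eta_0-m).$$
For $0<t<2$, the maximum in (2) is at $m=\pi/2$. Solving $G(t)=0$ gives
$$\tau_+=\frac{2(\Gamma^2-1)+4\eta_0/\pi}{\Gamma^2+1}.$$
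Only the exclusion violation is divided by the compliance rate.

**Results.** Now let $\eta_0=0$. Reweight arm $Z=1$ by $1+(1-a)Y$ and arm $Z=0$ by $1-(1-a)Y$. These multipliers lie in $[a,b]$, have mean one in each arm, and give a Wald ratio of $2(1-a)/\pi$. They are allowed by the population version of the relaxation in Chen and Huang (2025). They are also allowed when the arm-specific bounds of Asiaee et al. (2026) are inserted in a Wald ratio.

By symmetry, both resulting intervals are wider than the identified set by a factor of at least
$$\frac{\Gamma^2+1}{\Gamma(\Gamma+1)\,\pi}>\frac{0.8}{\pi}.$$
For $\Gamma=1.1$, the upper endpoints are as follows.

| Compliance rate $\pi$ | Separate reweighting (at least) | Sharp bound |
|---|---|---|
| 0.67 | 0.271 | 0.190 |
| 0.30 | 0.606 | 0.190 |
| 0.10 | 1.818 | 0.190 |

## 7 Conclusion

We have derived the exact identified set for the T-CACE under simultaneous, bounded failures of both exchangeability conditions, monotonicity and exclusion. One procedure gives confidence limits that tolerate weak instruments and, at regular laws, estimates the endpoints efficiently.

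Two questions remain. First, our efficiency theorem does not cover discrete outcomes, large violations of instrument validity, or laws that violate $H_d\ge M_d$. Theorems 3.1 and 4.2 still apply there, but the confidence limits may be conservative. Second, we cap violations within each covariate stratum. Caps on their overall shares would link the strata and call for a separate analysis.

---

# Supplementary Materials

We use three standard results.

- **(S1)** A function that is measurable in $x$ and continuous in a variable ranging over a compact metric space has a measurable maximum and a measurable maximizer (Aliprantis and Border, 2006, Theorem 18.19).
- **(S2)** For a continuous concave–convex function on a product of compact convex sets, $\max\min=\min\max$ (Sion, 1958).
- **(S3)** A class of functions with finite $L^2$ bracketing entropy integral is Donsker (van der Vaart, 1998, Theorem 19.5).

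For a finite measure $\nu$ and $0\le m\le|\nu|$, let $\operatorname{top}_m\nu\le\nu$ be the measure of mass $m$ that gives $(y,\infty)$ mass $\min\{m,\nu(y,\infty)\}$. This operation preserves measurability of kernels on $\mathbb R$, as do positive parts, minima and products. The constructions below are therefore measurable in $x$.

## A Proofs in Section 3

### A.1 Reduction to Complier Outcome Measures

Call $(p,m,\nu_0,\nu_1,\kappa_0,\kappa_1)$ *feasible* at $x$ if, for both $d$,
$$\begin{gathered}0\le\kappa_d\le\nu_d\le H_d,\qquad|\nu_d|=p,\qquad|\kappa_d|=m,\qquad|(H_d-\nu_d-M_d)^+|\le\eta_d,\\ \pi\le p\le\pi+\delta,\qquad\theta-1+p\le m\le\theta.\end{gathered}$$
The feasible tuples form a convex set. For such a tuple, put
$$e=p-\pi,\qquad N=\sum_d\int y\,d\{a\nu_d+(b-a)\kappa_d\}.$$

**Lemma A.1.** *Every admissible law yields a measurable family of tuples, feasible almost surely given $S=1$, such that*
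$$\mathbb E[C\Delta\mid S=0]=\mathbb E_0N,\qquad\mathbb E[C\mid S=0]=\mathbb E_0v(p,m).\tag{4}$$
*Conversely, every such family satisfies (4) for an admissible law of the form in Theorem 3.1(3).*

*Proof. Necessity.* Work conditionally on $(X=x,S=1)$. Let $W(z)=(2D(z)-1)Y(z)$, so that $\Delta=W(0)+W(1)$ for compliers. Set $r=1$ where $\mathbb P(S=0\mid X=x)=0$. Write $r=a+(b-a)h$, taking $h=\theta$ if $\Gamma=1$. Then $0\le h\le1$ and $\mathbb Eh=\theta$. Define
$$\nu_d(B)=\mathbb E[C\,\mathbf 1\{W(d)\in B\}],\qquad\kappa_d(B)=\mathbb E[hC\,\mathbf 1\{W(d)\in B\}].$$
Their masses are $p=\mathbb EC$ and $m=\mathbb E[hC]$, and $\theta-m=\mathbb E[h(1-C)]\in[0,1-p]$.

By ignorability, $p-\pi$ is the defier share, so it lies in $[0,\delta]$. Also, $H_d-\nu_d$ is the distribution of $W(d)$ on the event $D(0)=D(1)=d$, while $M_d$ dominates the distribution of $W(1-d)$ on that event. Assumption 3(b) gives $(H_d-\nu_d)(B)-M_d(B)\le\eta_d$ for every $B$. The tuple is thus feasible.

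Finally, Assumption 2 gives $\mathbb E[V\mid S=0]=\mathbb E_0\mathbb E[rV\mid X,S=1]$ for $V=C\Delta$ and $V=C$. This is (4).

*Sufficiency.* Let $\alpha_d=H_d-\nu_d$. Since $|M_d|-|\alpha_d|=e$, the measure $(M_d-\alpha_d)^+$ has mass at least $e$. Let $\chi_d$ be its multiple of mass $e$, and put $\alpha_d'=M_d-\chi_d$. The measures $\alpha_d$ and $\alpha'_d$ have equal mass. Both dominate $\alpha_d\wedge M_d$, whose mass is at least $|\alpha_d|-\eta_d$. Build the study population at $x$ as follows.

- Units with $D(0)=D(1)=d$ have $W(d)$ distributed as $\alpha_d$ and $W(1-d)$ as $\alpha'_d$. The two values are equal on the common part $\alpha_d\wedge M_d$, and independent on the remainder.
- Defiers have mass $e$, with $W(1-d)$ distributed as $\chi_d$, independently for $d=0,1$.
- Compliers with $U=1$ have mass $m$, with $W(d)$ distributed as $\kappa_d$. Compliers with $U=0$ have mass $p-m$, with $W(d)$ distributed as $\nu_d-\kappa_d$. Within each group, $W(0)$ and $W(1)$ are independent.
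- If $p<1$, each noncomplier independently has $U=1$ with probability $(\theta-m)/(1-p)$.

The total mass is $(p+|\alpha_1|)+(|\alpha_0|+e)=|H_1|+|M_0|=1$. Assumption 3 holds, and $U=1$ has probability $\theta$. Draw $Z$ independently with its observed conditional probability. This reproduces $H_d=\nu_d+\alpha_d$ and $M_d=\alpha'_d+\chi_d$.

Keep the observed law of $(S,X)$. For the target at $x$, multiply the study law by $b$ on $\{U=1\}$ and by $a$ on $\{U=0\}$. The result is a probability law because $b\theta+a(1-\theta)=1$. The law of the potential variables given $(X,U)$ is unchanged. Assumption 2, the stated independence properties and (4) follow. ∎

### A.2 Theorem 3.1 (Sharp Identification of the T-CACE)

*Proof.* For a feasible tuple, $L_d\le\nu_d+(H_d-\nu_d-M_d)^+$. Hence $L_d(B)\le\nu_d(B)+\eta_d$ for all $B$. It follows that $(p,m)\in\mathcal P(x)$ and
$$\kappa_d(y,\infty)\le\min\{m,\ H_d(y,\infty),\ p+\eta_d-L_d(-\infty,y]\}.\tag{5}$$
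The same inequality holds for $\nu_d$, with $p$ in place of $m$. Since $\int y\,d\kappa=\int[\kappa(y,\infty)-|\kappa|\mathbf 1\{y<0\}]\,dy$, we obtain
$$N\le aK(p,p)+(b-a)K(p,m).\tag{6}$$

Conversely, take any $(p,m)\in\mathcal P(x)$ and set
$$L_d^\circ=\operatorname{top}_{(|L_d|-\eta_d)_+}L_d,\qquad\nu_d^p=L_d^\circ+\operatorname{top}_{p-|L_d^\circ|}(H_d-L_d^\circ),\qquad\kappa_d=\operatorname{top}_m\nu_d^p.$$
These are well defined because $|L_d^\circ|\le p\le|H_d|$. The tuple is feasible because $H_d-\nu_d^p-M_d\le L_d-L_d^\circ$, a positive measure of mass at most $\eta_d$. Furthermore,
$$\nu_d^p(y,\infty)=\min\{p-L_d^\circ(-\infty,y],\ H_d(y,\infty)\},\qquad L_d^\circ(-\infty,y]=(L_d(-\infty,y]-\eta_d)_+.$$
Thus (5) is an equality for both $\nu_d^p$ and $\kappa_d$, and so is (6). Together with Lemma A.1, this proves part 1.

On $\mathcal P(x)$, the $d$th integrand of $K$ is bounded in absolute value by $H_d(y,\infty)$ for $y\ge0$, and by $H_d(-\infty,y]$ for $y<0$. Hence $K$ is continuous and bounded by $\sum_d\int|y|\,dH_d$, which is $\mathbb E_0$-integrable. Parametrize $\mathcal P(x)$ by the unit square, interpolating linearly between the limits for $p$ and then between those for $m$. By (S1), problem (2) has a measurable maximizer.

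Let $\mathcal J$ be the set of pairs $(\bar N,\bar V)$ given by (4) over admissible laws. It is convex by Lemma A.1, and we have shown that
$$G(t)=\max_{(\bar N,\bar V)\in\mathcal J}(\bar N-t\bar V).\tag{7}$$
On $\mathcal J$ we have $0<a\,\mathbb E_0p_-\le\bar V\le1$. So $G$ is convex and Lipschitz, with slopes at most $-a\,\mathbb E_0p_-$, and it has a unique root.

At that root, (7) says that $\bar N/\bar V\le\tau_+$ on $\mathcal J$, with equality somewhere. Replacing $Y$ by $-Y$ shows that the minimum of $\bar N/\bar V$ is $\tau_-$. The ratio is continuous on the convex set $\mathcal J$, so it takes every intermediate value. This proves part 2. The converse in Lemma A.1 gives part 3. ∎

## B Proofs in Section 4

### B.1 Lemma 4.1 (All Thresholds Give Valid Bounds)

*Proof.* Take a feasible tuple. The measure $a\nu_d+(b-a)\kappa_d$ has mass $v$ and lies between $a\nu_d$ and $b\nu_d$. Therefore
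$$N-tv=v\lambda+\sum_d\int(y-q_d)\,d\{a\nu_d+(b-a)\kappa_d\}\le v\lambda+\sum_d\int f_d\,d\nu_d.$$
As $m$ ranges over $[\theta-1+p,\theta]$, the quantity $1-v=a(1-p)+(b-a)(\theta-m)$ ranges over $[a(1-p),b(1-p)]$. Hence
$$\max_{\theta-1+p\le m\le\theta}v\lambda=\lambda+(1-p)\varphi(-\lambda).\tag{8}$$

Drop the index $d$, and let $\bar f=(f\vee k)\wedge c$ and $\alpha=H-\nu$. Recall that $|M|-|\alpha|=e$. Then
$$\begin{aligned}\int f\,d\nu&\le\int(f\vee k)\,dH-\int\bar f\,d\alpha\\&=\int(f\vee k)\,dH-\int\bar f\,dM+ec+\int(c-\bar f)\,d(\alpha-M).\end{aligned}$$
The last integral is at most $\eta(c-k)$, since $0\le c-\bar f\le c-k$ and $|(\alpha-M)^+|\le\eta$.

Sum these bounds and use $1-p=|M_0|+|M_1|-e$. The result is
$$N-tv\le\lambda+e\{c_0+c_1-\varphi(-\lambda)\}+\sum_d\eta_d(c_d-k_d)+\mu_0+\mu_1\le F,$$
because $0\le e\le\delta$. Maximizing over feasible tuples gives $g\le F$. ∎

### B.2 Theorem 4.2 (Validity of the Confidence Limit)

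*Proof.* For bounded functions $h_0,h_1$, we have $\mathbb E[Sw_Z(X)h_Z(X)]=s_0\mathbb E_0[h_0+h_1]$. With the training data fixed, this gives
$$\mathbb E\hat\psi_t=s_0\,\mathbb E_0F(t,\hat\xi_t;X)+\mathbb E\big[S(\hat w_Z-w_Z)\{\mu_Z(t,\hat\xi_t;X)-\hat\mu_{Z,t}\}\big].\tag{9}$$
At $t=t_n\le\tau_+$, Lemma 4.1 shows that the first term is at least $s_0G(t_n)\ge0$. The second term is $o_p(n^{-1/2})$ by the Cauchy–Schwarz inequality.

Conditionally on the other folds, the centered fold average of $\hat\psi_{t_n}-\bar\psi_n$ has variance $o_p(1/n)$. Writing $\mathbb P_n$ for the sample average, we obtain
$$\hat\Psi(t_n)\ge(\mathbb P_n-\mathbb P)\bar\psi_n+o_p(n^{-1/2}).$$
Boundedness and condition 1 give $\hat\sigma(t_n)^2-\operatorname{Var}\bar\psi_n=o_p(1)$. By the Lindeberg central limit theorem, $t_n$ satisfies the inequality defining $\hat\tau_+(\gamma)$ with probability at least $\Phi(\gamma)-o(1)$. On that event, $\hat\tau_+(\gamma)\ge t_n+1/n\ge\tau_+$. ∎

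### B.3 Duality and Stability of the Thresholds

Under Assumption 4, $L_d=H_d-M_d$, $p_-=\pi\ge2\epsilon$ and $p_+=\pi+\delta$. The measures $H_d$ have no atoms, so $-2<\tau_+<2$. Fix $t_0\in(\bar y,\tau_+)$. Constants hidden in $\lesssim$ and $\gtrsim$ depend only on $\Gamma$, $\epsilon$, $t_0-\bar y$ and, in §B.4, the bounds on the fitted weights and on the submodel score.

**Lemma B.1.** *Under Assumption 4(a)–(b), $\min_\Xi F(t,\cdot;x)=g(t,x)$ for $|t|\le2$. If also (c) holds and $t\in[t_0,2]$, then (2) has a unique maximizer, $F$ has a unique minimizer $\xi_t^*(x)$, and*
$$F(t,\xi;x)-g(t,x)\gtrsim|\xi-\xi_t^*(x)|^2\quad\text{for all }\xi\in\Xi.\tag{10}$$

*Proof. Step 1: a saddle function.* Treat $q_d\in[-1,1]$ and $-2b\le k_d\le c_d\le2b$ as free variables. They range over a compact convex set $\mathcal K$. Let
$$\mathcal P'=\{\pi\le p\le\pi+\delta,\ \ \theta-1+p\le m\le\theta\}\supseteq\mathcal P(x),$$
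$$B_d=ec_d+\eta_d(c_d-k_d)+\int(f_d\vee k_d)\,dL_d+\int(f_d-c_d)_+\,dM_d,$$
and $\Lambda=v(p,m)\lambda+B_0+B_1$. The function $\Lambda$ is continuous, affine in $(p,m)$ and convex on $\mathcal K$. By (8) and the identity $(f\vee k)-\bar f=(f-c)_+$, we have $\max_{\mathcal P'}\Lambda=F(t,\xi;x)$ whenever $k_d=f_d(\ell_d)$ and $c_d=f_d(u_d)$.

*Step 2: minimizing over $(k,c)$.* Fix $p$ and drop the index $d$. We claim that there are $\ell^p\le u^p$ in $[-1,1]$ for which $\eta^\circ:=L[-1,\ell^p]$ satisfies
$$\eta^\circ\le\eta,\qquad M(u^p,1]=e+\eta^\circ,\qquad(\eta-\eta^\circ)(u^p-\ell^p)=0.$$
If $\delta\equiv\eta\equiv0$, take $(-1,1)$. Otherwise choose $y^\circ$ with $H(y^\circ,1]=p$, so that $M(y^\circ,1]=e+L[-1,y^\circ]$. If $L[-1,y^\circ]\le\eta$, take $\ell^p=u^p=y^\circ$. If not, continuity gives $\ell^p\le y^\circ\le u^p$ with $\eta^\circ=\eta$ and $M(u^p,1]=e+\eta$.

The measure $L|_{(\ell^p,1]}+M|_{(u^p,1]}$ has mass $p$ and meets the feasibility conditions on $\nu$, so it obeys (5) with $m=p$. Its mass above $y$ equals $p$ for $y\le\ell^p$, equals $p+\eta-L[-1,y]$ for $\ell^p<y<u^p$, and equals $H(y,1]$ for $y\ge u^p$. It thus attains (5) everywhere and equals $\nu^p$. In particular, $\nu^p$ is supported on $[\ell^p,1]$, with density in $[\epsilon,1/\epsilon]$ there.

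For a positive measure $\mu$, define
$$I_\mu(c,u)=\int(f-c)_+\,d\mu-\int_{(u,1]}(f-c)\,d\mu\ \ge0.$$
Direct substitution gives
$$B-\int f\,d\nu^p=(\eta-\eta^\circ)(c-k)+I_L(k,\ell^p)+I_M(c,u^p).\tag{11}$$
The right side is nonnegative and vanishes at $(k,c)=(f(\ell^p),f(u^p))$. Therefore
$$\min_{k,c}\Lambda=a\{K(p,p)-tp\}+(b-a)\Big[\sum_d\Big\{mq_d+\int(y-q_d)_+\,d\nu_d^p\Big\}-tm\Big].\tag{12}$$

*Step 3: minimizing over $q$.* For $0\le m\le p$, define $q_d^{p,m}\in[\ell_d^p,1]$ by $\nu_d^p(q_d^{p,m},1]=m$. Then (12) exceeds the objective of (2) by
$$(b-a)\sum_d\int_{y\text{ between }q_d\text{ and }q_d^{p,m}}|y-q_d|\,d\nu_d^p.\tag{13}$$
Its minimum over $q$ is thus that objective.

If $m<0$, choosing $q=(1,1)$ makes the bracket in (12) equal to $(2-t)m\le0$. If $m>p$, choosing $q=(-1,-1)$ makes it $K(p,p)-tp-(2+t)(m-p)$. In these cases the minimum is at most the objective at $(p,0)$ or $(p,p)$ respectively, and that point belongs to $\mathcal P(x)$. Hence $\max_{\mathcal P'}\min_{\mathcal K}\Lambda=g$.

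By (S2), some point of $\mathcal K$ has $\max_{\mathcal P'}\Lambda=g$. Project its $k_d$ and $c_d$ onto $[f_d(-1),f_d(1)]$. This increases neither $c_d-k_d$ nor $\int(f_d\vee k_d)\,dL_d$. Since $0\le e\le|M_d|$, it also does not increase $ec_d+\int(f_d-c_d)_+\,dM_d$. If $\delta\equiv\eta_d\equiv0$, we may take $(k_d,c_d)=(f_d(-1),f_d(1))$ by (11). Because $f_d$ is continuous and strictly increasing, the resulting point corresponds to some $\xi\in\Xi$. With Lemma 4.1, this gives $\min_\Xi F=g$.

*Step 4: quadratic growth.* Let $t\in[t_0,2]$, let $(p,m)$ be any maximizer of (2), and put $\xi^*=(q_d^{p,m},\ell_d^p,u_d^p)_{d=0,1}$. We first show that
$$p-m\ge\min\{\epsilon(t_0-\bar y)/2,\ 1/2,\ 2\epsilon\}.$$
Suppose not. Since $1-\theta\ge1/2$ and $p\ge2\epsilon$, it is feasible to decrease $m$. Moreover, $\ell_d^p\le y_d$ and $q_d^{p,m}-\ell_d^p\le(p-m)/\epsilon$, so $q_0^{p,m}+q_1^{p,m}<t$. The left derivative of the objective in $m$ is $(b-a)(q_0^{p,m}+q_1^{p,m}-t)<0$, contradicting optimality.

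Thus $q_d^{p,m}-\ell_d^p\ge\epsilon(p-m)\gtrsim1$. Write $j_d=|q_d-q_d^{p,m}|\le2$. The $d$th integral in (13) is at least
$$\tfrac12\,\epsilon\,j_d\min\{j_d,\ q_d^{p,m}-\ell_d^p\}\gtrsim j_d^2.$$
Next, $I_L(f(\ell),\ell^p)$ is the $L$-integral of $|f(y)-f(\ell)|$ between $\ell$ and $\ell^p$. The slope of $f$ is at least $a$, so this integral is at least $a\epsilon(\ell-\ell^p)^2/2$. The same bound holds for $I_M(f(u),u^p)$ when $u$ is free, and otherwise $u=u^p=1$.

Since $F(t,\xi;x)$ is at least the value of $\Lambda$ at $(p,m)$, equations (11)–(13) give (10). As $\min_\Xi F=g$, the point $\xi^*$ is the unique minimizer. It determines $\nu_d^p$, and hence $p$ and $m$. The maximizer of (2) is therefore unique as well. ∎

**Lemma B.2.** *Under Assumption 4, for $t,t'\in[t_0,2]$, the fits of Section 4.3 satisfy*
$$|\hat\mu_{z,t}(x)-\mu_z(t,\hat\xi_t;x)|+|\hat\xi_t(x)-\xi_t^*(x)|\lesssim\rho(x),\qquad0\le F(t,\hat\xi_t;x)-g(t,x)\lesssim\rho(x)^2.$$
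*Moreover, $|\xi_t^*(x)-\xi_{t'}^*(x)|\lesssim|t-t'|^{1/2}$.*

*Proof.* Let $\mu$ be a signed measure on $[-1,1]$ with $|\mu[-1,y]|\le\rho$ for all $y$. For absolutely continuous $h$, integration by parts gives
$$\Big|\int h\,d\mu\Big|\le\rho\Big\{|h(1)|+\int_{-1}^1|h'(y)|\,dy\Big\}.\tag{14}$$
Applying this to $R$ as a function of $W$, for each $(Z,D)$, bounds the error of $\hat\mu_{z,t}$.

Both $R$ and $A$ are uniformly Lipschitz in $(t,\xi)$. The derivative of $R$ in $W$ is bounded by $b$ and is determined by the position of $W$ relative to $q_D,\ell_D,u_D$. The derivatives at $\xi$ and $\xi'$ therefore differ only on a set of length $\lesssim|\xi-\xi'|$. Let $\hat F$ be the fitted $F$. Applying (14) to $R(t,\xi)-R(t,\xi')$ shows that $F-\hat F$ is Lipschitz in $\xi$, with constant $\lesssim\rho$.

By (10) and the optimality of $\hat\xi_t$,
$$|\hat\xi_t-\xi_t^*|^2\lesssim F(\hat\xi_t)-F(\xi_t^*)\le(F-\hat F)(\hat\xi_t)-(F-\hat F)(\xi_t^*)\lesssim\rho\,|\hat\xi_t-\xi_t^*|.$$
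This gives the remaining bounds involving $\rho$. Finally, $F$ and $g$ are Lipschitz in $t$, so
$$|\xi_{t'}^*-\xi_t^*|^2\lesssim F(t,\xi_{t'}^*;x)-g(t,x)\lesssim|t-t'|.\qquad∎$$

### B.4 Theorem 4.3 (Efficient Estimation of the Sharp Bound)

*Proof.* Uniqueness is part of Lemma B.1. For $t\in[t_0,2]$, let $\psi_t$ be (3) at $\xi_t^*$ and the true weights and regressions. Then $\mathbb E\psi_t=s_0G(t)$.

The function $g(\cdot,x)$ is a maximum of affine functions whose coefficients are continuous on a compact set. Its maximizer at $\tau_+$ is unique, so it is differentiable there with derivative $-v(p^*,m^*)$. Since $0\le v\le1$, dominated convergence gives $G'(\tau_+)=-v^*$.

*Uniform expansion.* By Lemma B.2, uniformly in $t\in[t_0,2]$,
$$|\hat\psi_t-\psi_t|\lesssim\rho(X)+\sum_z|\hat w_z-w_z|(X).\tag{15}$$
The same lemma and (9) give
$$|\mathbb E\hat\psi_t-s_0G(t)|\lesssim\|\rho\|^2+\|\rho\|\sum_z\|\hat w_z-w_z\|=o_p(n^{-1/2}).$$
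Apply Bernstein's inequality within each fold, conditionally on the other folds, and take a union bound over at most $4n+1$ grid points. The centered fold averages of $\hat\psi_t-\psi_t$ are uniformly $O_p(n^{-3/4}\sqrt{\log n}+n^{-1}\log n)$. Hence, uniformly on $\mathcal T_n\cap[t_0,2]$,
$$\hat\Psi(t)=s_0G(t)+(\mathbb P_n-\mathbb P)\psi_t+o_p(n^{-1/2}).$$

Lemma B.2 also gives $\sup_O|\psi_t-\psi_{t'}|\lesssim|t-t'|^{1/2}$. The class $\{\psi_t:t_0\le t\le2\}$ thus has polynomial bracketing numbers and is Donsker by (S3). Its empirical process is bounded in probability and asymptotically equicontinuous.

*The largest accepted grid point.* Call $t$ accepted if it satisfies the inequality defining $\hat\tau_+(\gamma)$. The slopes of $G$ are at most $-2a\epsilon$, and $\hat\sigma$ is bounded. For a large enough constant $J$, therefore, no grid point above $\tau_++J/\sqrt n$ is accepted, with limiting probability arbitrarily close to one.

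On the window $|t-\tau_+|\le J/\sqrt n$, (15) and the Hölder bound give $\hat\sigma(t)=s_0v^*\sigma_*+o_p(1)$ uniformly. Put $T_n=\tau_++\mathbb P_n\psi^*+\gamma\sigma_*/\sqrt n$. Uniformly over grid points in the window,
$$\hat\Psi(t)+\gamma\hat\sigma(t)/\sqrt n=s_0v^*(T_n-t)+o_p(n^{-1/2}).$$
We have $T_n-\tau_+=O_p(n^{-1/2})$, and the mesh is $1/n$. The largest accepted point is thus $T_n+o_p(n^{-1/2})$, which is the stated expansion.

*Efficiency.* Let $h(O)$ be bounded with mean zero, and put $d\mathbb P_\omega=(1+\omega h)\,d\mathbb P$. Every conditional density and probability, and the target covariate law, is multiplied by $1+O(\omega)$ uniformly. For small $|\omega|$, Assumption 4(a)–(b) therefore holds with $\epsilon/2$.

The identity $g=\min_\Xi F$ gives $\sup_{|t|\le2}|G_\omega(t)-G(t)|=O(|\omega|)$. So the root $\tau_\omega$ of $G_\omega$ satisfies $\tau_\omega-\tau_+=O(\omega)$. Also, $\bar y$ changes by $O(\omega)$. Lemmas B.1 and B.2 thus apply under $\mathbb P_\omega$, with the same $t_0$ and uniform constants.

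Apply Lemma B.2 and (9) with $\mathbb P_\omega$ as the true law and the nuisance functions of $\mathbb P$ as the fits. Both fitting errors are $O(\omega)$. Uniformly on $[t_0,2]$, we obtain
$$s_0G(t)+\omega\,\mathbb E[h\psi_t]=\int\psi_t\,d\mathbb P_\omega=\mathbb P_\omega(S=0)\,G_\omega(t)+O(\omega^2).$$
Setting $t=\tau_\omega$ yields
$$-s_0v^*(\tau_\omega-\tau_+)+\omega\,\mathbb E[h\psi_{\tau_+}]=o(\omega).$$
The derivative of $\tau_\omega$ at zero is therefore $\mathbb E[h\psi^*]$. Bounded mean-zero scores are dense among mean-zero functions in $L^2(\mathbb P)$, and $\mathbb E\psi^*=0$. Hence $\psi^*$ is the unique gradient, and so the efficient influence function (van der Vaart, 1998, Section 25.3). ∎

## C Proofs in Section 5

### C.1 Corollary 5.1 (Known Target Compliance)

*Proof.* For fixed $p$, the share $v(p,m)$ ranges from $\max\{ap,1-b(1-p)\}$ to $\min\{bp,1-a(1-p)\}$. Both limits increase with $p$. So $\bar v$ is interior to the range of $\bar V$ on $\mathcal J$.

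The function $\phi(\bar V)=\sup\{\bar N:(\bar N,\bar V)\in\mathcal J\}$ is finite and concave. It therefore has a supergradient $\bar t$ at $\bar v$. By (7), $G(t)\ge\phi(\bar v)-t\bar v$ for every $t$, with equality at $\bar t$. Hence $\phi(\bar v)=\min_t\{G(t)+t\bar v\}$. Dividing by $\bar v$ gives the claim. ∎

### C.2 Corollary 5.2 (No Amplification by Weak Instruments)

*Proof.* Here $p=\pi$ and $\nu_d=H_d-M_d$. Under any admissible law, $\tau_W=\mathbb E^c\Delta$ and $\tau_{\text{T-CACE}}=\mathbb E^c[r\Delta]/\bar r$, where $\bar r=\mathbb E^cr$. Their difference is $\operatorname{Cov}^c(r,\Delta)/\bar r$. Since $\mathbb E^c[(b-r)(r-a)]\ge0$ and $ab=1$,
$$\operatorname{Var}^c(r)\le(b-\bar r)(\bar r-a)=\frac{\bar r^2(b-a)^2}{4}-\Big\{\frac{\bar r(a+b)}2-1\Big\}^2.$$
The standard deviation of $\Delta$ under $\mathbb P^c$ is at most $\sigma_0+\sigma_1$. The Cauchy–Schwarz inequality proves part 1.

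For part 2, $\pi\le\theta\le1/2$ implies that $m$ ranges over all of $[0,\pi]$. Where $\pi=0$, we have $g=0$. Elsewhere, $\Delta^*(u)=Q_1(u\mid x)-Q_0(1-u\mid x)$ is nondecreasing and $K(\pi,m)=\pi\int_{1-m/\pi}^1\Delta^*(u)\,du$. Therefore
$$\max_{0\le m\le\pi}\{K(\pi,m)-tm\}=\pi\int_0^1(\Delta^*(u)-t)_+\,du.$$
Since $\varphi(y)=ay+(b-a)y_+$, we obtain $g(t,x)=\pi\int_0^1\varphi(\Delta^*(u)-t)\,du$. Theorem 3.1 completes the proof. ∎
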